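\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{condition}{Condition}

\title{\bf Polynomial-Time Estimation in the Partial Linear Cox Model with Generic Deep Compositions for Interval-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension-free rate of the deep partial linear Cox model belongs to the global maximizer of a non-concave likelihood, which is not known to be computable in polynomial time. We show that for generic compositions this maximizer is not needed. Let the nonparametric effect be a network of any fixed size and depth on $r$ covariates, with unknown weights and unknown components of H\"older smoothness $\alpha>1$, each having at most $t$ arguments. We assume boundedness and density conditions on the covariates and the visits, and a smooth baseline hazard. Polynomially many restarts of a local ascent, followed by hold-out selection, then attain the rate $n^{-\alpha/(2\alpha+t)}$ plus the univariate rate of the baseline, up to logarithms, on the interior region where a first-order transversality condition holds. If $r\ge 2t$, then for every choice of the components and almost every choice of the weights, the probability of this region tends to one. If in addition $\alpha>1+t/2$, a polynomial-time correction gives asymptotically normal root-$n$ estimators of the regression coefficients, whose variance exceeds the semiparametric bound by an arbitrarily small amount. The degree of the running time and the power of the logarithm depend on $r$.
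\end{abstract}

\noindent{\it Keywords:} composite function; interval-censoring; partial linear Cox model; polynomial time; semiparametric inference

\section{Introduction}
\label{sec:intro}

When subjects are examined only at occasional visits, the onset of a condition is known only to fall between two of them. The Cox model is the usual regression tool for such interval-censored data \citep{Huang1996}. Its partial linear additive version keeps a hazard ratio for the exposures of interest and adjusts flexibly for the other covariates \citep{Lu2018}. Dropping additivity ordinarily brings in the curse of dimensionality.

Composite structure offers a way out. If a function is built from components with smoothness $\alpha\ge1$ and at most $t$ arguments, it can be estimated at the rate $n^{-\alpha/(2\alpha+t)}$, up to logarithms, however many covariates there are \citep{Horowitz2007,Bauer2019,SH2020}. \citet{Zhong2022} used this fact for inference in the right-censored Cox model, and \citet{Zhou2023} did so under interval-censoring.

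The estimators in these papers are global or near-global optimizers of non-convex criteria. \citet{Zhou2023} point out that they cannot compute theirs. They restart a local search several times and compare the results on a validation set. It is therefore unclear whether the curse of dimensionality has been removed or has only moved into the running time.

Computable estimators are known for more special structures. These include multi-index models \citep{Hristache2001} and models with one nonlinear index given by a curve or a manifold \citep{Wu2024,Wu2026}. Deeper targets have been treated for particular models in high dimension \citep{Tabanelli2026}, and for networks with a known activation that can be queried at chosen points \citep{Fiedler2023}. \citet{Yan2025} obtain semiparametric inference with trained overparameterized networks, in a kernel regime that does not exploit composition. On the negative side, even shallow networks are hard to learn in the worst case in growing dimension, under cryptographic assumptions \citep{Daniely2021}. To our knowledge, no polynomial-time estimator has been shown to attain the composite rate at arbitrary depth with unknown components of finite smoothness.

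In this paper we construct such an estimator for generic compositions, with $\alpha>1$ and under the regularity conditions of Section~\ref{sec:est}. There are three results. First, the estimator attains the composite rate, up to logarithms, on the interior region where each unit affects the output and the inputs of any two units vary in independent directions. The exponent $\alpha/(2\alpha+t)$ is optimal there. Second, if $\alpha>1+t/2$ and this region has enough probability, a computable correction gives valid root-$n$ confidence intervals for the regression coefficients. It needs no smoothness of the least favourable direction. Third, if there are at least $2t$ covariates, the condition holds almost everywhere for all components and almost all weights. Thus an arbitrarily small random perturbation of the weights makes any such composition tractable, in the spirit of smoothed analysis \citep{Spielman2004}.

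The reason is that the non-convexity is confined to finitely many parameters. In a slowly shrinking window, changes in different components cannot cancel each other except through polynomials of bounded degree. Once the weights and a fixed number of moments of the components are correct, every stationary point of the local likelihood is statistically accurate, although the number of free parameters grows like a power of $n$. A fixed number of quantities can be searched on a grid in polynomial time.

Several ingredients have precedents. Sums of ridge functions are unique up to polynomials \citep{Diaconis1984}, and our quantitative version uses a tensor argument of the kind found in \citet{Bhaskara2014}. What we derive from it is a tangential cone condition, as in \citet{Hanke1995}. Bounding all stationary points at once follows \citet{Loh2015}. The final correction uses balancing weights \citep{Hirshberg2021,Gu2026}.

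Section~\ref{sec:model} describes the model and the likelihood. Section~\ref{sec:est} gives the procedure and its asymptotic properties. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Material at the end.

\section{Model and Likelihood}
\label{sec:model}

Let $X\in\R^d$ and $Z\in[0,1]^r$ be covariates. The failure time $T$ has conditional cumulative hazard
\[
\Lambda(u\mid X,Z)=\exp\{a_0(u)+X^T\beta_0+g_0(Z)\},\qquad a_0=\log\Lambda_0 .
\]
The visit times $U<V$ are independent of $T$ given $(X,Z)$. We observe $n$ independent copies of $(X,Z,U,V,\Delta_1,\Delta_2,\Delta_3)$, where the $\Delta$'s indicate $T\le U$, $U<T\le V$ and $T>V$. Put $F(s)=1-\exp(-e^s)$ and $\one=(1,1)^T$. A parameter $(\beta,a,g)$ enters the likelihood through
\[
\eta=(a(U),a(V))^T+\{X^T\beta+g(Z)\}\one ,
\]
and one subject contributes
\[
\ell(\eta)=\Delta_1\log F(\eta_1)+\Delta_2\log\{F(\eta_2)-F(\eta_1)\}+\Delta_3\log\{1-F(\eta_2)\}.
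\]
Write $\eta_0$ for the true value and $J(\eta)$ for the $2\times2$ Fisher information of this trinomial likelihood. For a set $\cZ\subset[0,1]^r$ define
\begin{equation}\label{eq:info}
I(\cZ)=\min_{p,q}\E\{1_{\cZ}(Z)H^TJ(\eta_0)H\},\qquad
H=\one X^T-\binom{p(U)^T}{p(V)^T}-\one q(Z)^T .
\end{equation}
The minimum is over square integrable $\R^d$-valued functions, in the order of positive semidefinite matrices. The semiparametric information for $\beta$ is $I_\beta=I([0,1]^r)$.

Let $\mathcal H^\alpha(D,M)$ consist of the functions on $D$ whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $M$, those of the highest order being $(\alpha-\lceil\alpha\rceil+1)$-H\"older with constant $M$. A \emph{network} $\nu$ with $m$ units is defined by
\begin{equation}\label{eq:net}
A_j(z)=W_j\,(z^T,G_1(z),\dots,G_{j-1}(z))^T,\qquad G_j=\phi_j(A_j),\qquad g_\nu=b+A_{m+1}.
\end{equation}
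For $j\le m$, the weight matrix $W_j$ has $t_j$ rows and $\phi_j:\R^{t_j}\to\R$ is the $j$th \emph{component}. The matrix $W_{m+1}$ has one row. Fix $\bar m$, $t$ and $\alpha>1$. The class $\cN(M)$ consists of the networks with $m\le\bar m$, $t_j\le t$ and $\phi_j\in\mathcal H^\alpha(\R^{t_j},M)$, and with $b$ and all weights in $[-M,M]$. Every composite function in the sense of \citet{SH2020} with smoothness indices at least $\alpha$ and at most $t$ active variables per component has this form, for suitable $\bar m$ and $M$.

Let $B_j(z)$ be the $t_j\times r$ Jacobian of $A_j$. The \emph{sensitivity} $c_j(z)$ is the derivative of $g_\nu(z)$ at $\epsilon=0$ when $\phi_j$ is replaced by $\phi_j+\epsilon$. With $\sigma(B)=\lambda_{\min}(BB^T)^{1/2}$, define the \emph{margin}
\[
\rho_\nu(z)=\min\Big\{\min_{j\le m}|c_j(z)|,\ \min_{j\le m}\sigma(B_j(z)),\ \min_{j<k\le m}\sigma\binom{B_j(z)}{B_k(z)}\Big\}.
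\]
We call $\nu$ \emph{transversal} at $z$ if $\rho_\nu(z)>0$. This involves only first derivatives and only pairs of units, so $m$ may be much larger than $r$. It does not require the network to be identifiable.

\section{Estimation and asymptotic properties}
\label{sec:est}

The constants $\bar m,t,\alpha,\alpha_\Lambda,M,\tau_0,\tau_1$ in the conditions below are treated as known. The architecture, weights and components are unknown. Put $\alpha'=\min(\alpha-1,1)$ and
\[
R=\lceil\log n\rceil,\quad h^{-1}=\lceil R^{6/\alpha'}\rceil,\quad
w^{-1}=\lceil n^{1/(2\alpha+t)}\rceil,\quad w_\Lambda^{-1}=\lceil n^{1/(2\alpha_\Lambda+1)}\rceil .
\]
Split the sample into two parts of size $\lfloor n/R\rfloor$ and a third part containing the rest. Denote their averages by $\Pn_1,\Pn_2,\Pn_3$. Divide $[0,1]^r$ into cubic cells $Q$ with side $h$ and centre $z_Q$. A cell is \emph{interior} if the ball of radius $hR$ about $z_Q$ lies in $[0,1]^r$. For such a cell let
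\[
x=(z-z_Q)/h,\qquad \omega(z)=e^{-|x|^2/2}1\{|x|\le R\}.
\]

\paragraph{Step 1: local ascent.}
For a function $\psi$ on $\R^{t_j}$, let $\mu(\psi)$ list its integrals over $[-1,1]^{t_j}$ against all monomials of degree less than $m$. A \emph{start} $\xi$ consists of an architecture $(m,t_1,\dots,t_m)$, an intercept $b$, weights $W$, slopes $\zeta_j\in\R^{t_j}$ and moment vectors $\mu_j$. All entries lie in $n^{-1}\mathbb Z\cap[-M_1,M_1]$, where $M_1$ is a sufficiently large constant determined by the known constants. A start stays fixed during its run. The free parameter $\theta=(\beta,a,\psi_1,\dots,\psi_m)$ ranges over the following polytope $\Theta_\xi$.
\begin{itemize}
\item $|\beta|_\infty\le M$.
\item $a$ is a combination of the uniform B-splines of mesh $w_\Lambda$ and degree $\lceil\alpha_\Lambda\rceil+1$ whose supports meet $[\tau_0,\tau_1]$. Its coefficients have increments in $[w_\Lambda/(2M),2Mw_\Lambda]$, and $\int_{\tau_0}^{\tau_1}a=0$.
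\item $\psi_j$ is a combination of the uniform tensor B-splines of mesh $w$ and degree $\lceil\alpha\rceil+1$ whose supports meet $D_j=[-R^2,R^2]^{t_j}$. Its coefficients lie in $[-1,1]$, neighbouring coefficients differ by at most $w/R$, and $|\mu(\psi_j)-\mu_j|_\infty\le1/n$.
\end{itemize}
Starts with an empty polytope are discarded. Let $A_j^\theta(x)$ and $c_j^\theta(x)$ refer to the network \eqref{eq:net} with input $x$, weights $W$ and components $\varphi_j(y)=\zeta_j^Ty+\psi_j(y)$. Set $g_\theta(z)=b+hA^\theta_{m+1}(x)$, and let $\eta_\theta$ correspond to $(\beta,a,g_\theta)$. The local log likelihood is $L(\theta)=\Pn_1\,\omega(Z)\ell(\eta_\theta)$. For every start, run the Frank--Wolfe method until it finds $\hat\theta_\xi\in\Theta_\xi$ with
\begin{equation}\label{eq:stat}
\nabla L(\hat\theta_\xi)^T(\theta-\hat\theta_\xi)\le 1/n\qquad\text{for all }\theta\in\Theta_\xi .
\end{equation}
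Any other method that reaches such an approximate stationary point will do.

\paragraph{Step 2: selection.}
In each interior cell choose the start that maximizes $\Pn_2\,\omega(Z)\ell(\eta_{\hat\theta_\xi})$, and call the resulting fit $(\hat\beta_Q,\hat a_Q,\hat g_Q)$. Let $\hat g=\hat g_Q$ on $Q$, and $\hat g=0$ on the cells that are not interior.

\medskip
We use the following conditions.

\begin{condition}[C1]
$|\beta_0|_\infty\le M$, $|X|\le M$ and $\mathrm{Var}(X\mid Z,U,V)\succeq M^{-1}I_d$. The density of $Z$ lies between $1/M$ and $M$ on $[0,1]^r$.
\end{condition}
\begin{condition}[C2]
$0<\tau_0\le U$ and $U+1/M\le V\le\tau_1$. Given $Z$, the pair $(U,V)$ has a joint density bounded by $M$, and the sum of its two marginal densities is at least $1/M$ on $[\tau_0,\tau_1]$.
\end{condition}
\begin{condition}[C3]
$a_0\in\mathcal H^{\alpha_\Lambda}([\tau_0,\tau_1],M)$ with $\alpha_\Lambda\ge2$, $a_0'\ge1/M$ and $\int_{\tau_0}^{\tau_1}a_0=0$.
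\end{condition}
\begin{condition}[C4]
$g_0=g_{\nu_0}$ for some $\nu_0\in\cN(M)$, with $\alpha>1$.
\end{condition}

The integral constraint in (C3) fixes the constant shared by $a_0$ and $g_0$. Unlike \citet{Zhou2023}, we keep the visits away from zero and from each other, and we bound the density of $Z$. The law of $(X,Z,U,V)$ need not be smooth. Write $\rho_0=\rho_{\nu_0}$, $\chi=3r/\alpha'+t+2$, and
\begin{gather*}
\delta_n=n^{-\alpha/(2\alpha+t)}\vee n^{-\alpha_\Lambda/(2\alpha_\Lambda+1)},\\
\cZ_{n,\kappa}=\{z\in[1/R,1-1/R]^r:\rho_0(z)\ge\kappa\}.
\end{gather*}
Running times count arithmetic operations and evaluations of standard special functions, with all the known constants and the dimensions held fixed.

\begin{theorem}[\bf Convergence rate]\label{thm:rate}
Steps 1 and 2 take time polynomial in $n$. Suppose that (C1)--(C4) hold and let $\kappa>0$. For $n\ge n_0$, with probability at least $1-1/n$,
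\[
\norm{\hat g-g_0}_{L_2(\cZ_{n,\kappa})}
+\max_{Q:\,Q\cap\cZ_{n,\kappa}\neq\emptyset}\big\{|\hat\beta_Q-\beta_0|+\norm{\hat a_Q-a_0}_{L_2[\tau_0,\tau_1]}\big\}
\le\delta_n(\log n)^{\chi}.
\]
Here $n_0$ depends only on $\kappa$, the dimensions and the known constants. If $\nu_0$ is transversal almost everywhere, the bound holds along a sequence $\kappa_n\to0$ for which $P(Z\in\cZ_{n,\kappa_n})\to1$.
\end{theorem}

For inference we must discard the cells on which $\hat g$ is not guaranteed to be accurate, and then remove the first-order bias. Fix $\kappa>0$ and a unit vector $\lambda\in\R^d$. The target is $\lambda^T\beta_0$.

\paragraph{Step 3: screening.}
For each integer $l$ take a finite list $\mathcal T_l$ of triples $(\beta,a,\nu)$ with $|\beta|_\infty\le M$, $a'\in[1/M,M]$, $\int a=0$ and $\nu\in\cN(M')$, where $M'\ge M$ is a constant. For every parameter allowed by (C1)--(C4), the list must contain a member whose $(\beta,a,g_\nu,\rho_\nu)$ is uniformly within $1/l$ of that of the parameter. Such a list does not depend on the data, and Section~\ref{sec:pfinf} constructs one. Let $l=l_n\le\log n$ tend to infinity so slowly that the list is produced in time $n$. Accept a triple if its value of $\Pn_1\ell$ is within $1/l$ of the largest in the list. Retain an interior cell if $\rho_\nu(z_Q)\ge\kappa$ for some accepted $\nu$. Let $\hat\cZ$ be the union of the retained cells. Take $(\tilde\beta,\tilde a)=(\hat\beta_Q,\hat a_Q)$ from the first retained cell, and let $\tilde\eta$ correspond to $(\tilde\beta,\tilde a,\hat g)$.

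\paragraph{Step 4: correction.}
Give each subject in the third part a weight $\Gamma=(\Gamma_1,\Gamma_2)^T$ with $|\Gamma|\le R$, and with $\Gamma=0$ if $Z\notin\hat\cZ$. Put $\Gamma^+=\Gamma_1+\Gamma_2$, $\varsigma=R/\sqrt n$ and $s=\lfloor t/2\rfloor+1$, and let $H^s$ denote the $L_2$ Sobolev space. Minimize $\hat\sigma^2=\Pn_3\Gamma^TJ(\tilde\eta)^{-1}\Gamma$, to within $1/n$, subject to
\begin{align}
|\Pn_3\Gamma^+X-\lambda|&\le\varsigma,\label{b1}\\
|\Pn_3\{\Gamma_1f(U)+\Gamma_2f(V)\}|&\le\varsigma\norm f_{H^1}&&\text{for all }f\in H^1[\tau_0,\tau_1],\label{b2}\\
|\Pn_3\Gamma^+1_Q\,c_j^{\hat\theta_\xi}f(A_j^{\hat\theta_\xi})|&\le\varsigma\norm f_{H^s}&&\text{for all }f\in H^s(\R^{t_j}),\label{b3}\\
|\Pn_3\Gamma^+f|&\le\varsigma(\Pn_3f^2)^{1/2}&&\text{for }f=1_Q(g_{\hat\theta_\xi}-\hat g).\label{b4}
\end{align}
The last two constraints are imposed for every retained cell, every start and every unit. Both Sobolev spaces have bounded reproducing kernels, so each instance of \eqref{b2} or \eqref{b3} is a single convex quadratic constraint. The estimator is
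\[
\hat\beta_\lambda=\lambda^T\tilde\beta+\Pn_3\,\Gamma^TJ(\tilde\eta)^{-1}\nabla\ell(\tilde\eta).
\]
If no cell is retained or no feasible weights are found, an arbitrary value is returned.

\begin{theorem}[\bf Asymptotic normality]\label{thm:norm}
Steps 3 and 4 take time polynomial in $n$. Suppose that (C1)--(C4) hold, $\alpha>1+t/2$, and $\pi_\kappa:=P\{\rho_0(Z)<2\kappa\}\le1/2$. Then
\[
\sqrt n\,(\hat\beta_\lambda-\lambda^T\beta_0)/\hat\sigma\rightsquigarrow N(0,1),
\qquad
\hat\sigma^2\le\lambda^TI_\beta^{-1}\lambda+C\pi_\kappa+o_P(1),
\]
where $C$ does not depend on $\kappa$. For fixed $\nu_0$, the convergence is uniform in $(\beta_0,a_0)$.
\end{theorem}

If $\nu_0$ is transversal almost everywhere, then $\pi_\kappa\to0$ as $\kappa\to0$, so the excess variance can be made arbitrarily small. If it is transversal on the whole cube, then $\pi_\kappa=0$ for small $\kappa$. The next result shows that transversality almost everywhere is the typical case.

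\begin{theorem}[\bf Genericity]\label{thm:gen}
Let $r\ge2t$, and fix any continuously differentiable components $\phi_1,\dots,\phi_m$.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $W$, the network \eqref{eq:net} is transversal almost everywhere.
\item[(b)] Arrange the units in layers. Let the first layer read only $z$, each later layer only the preceding one, and the output only the last. Give each unit a bias, so that $G_j=\phi_j(A_j+b_j)$. Suppose that every layer but the last has at least $2t$ units and that $\nabla\phi_j\ne0$ almost everywhere for each $j$. Then, for almost all biases and permitted weights, the network is transversal almost everywhere.
\end{enumerate}
\end{theorem}

Part (b) shows that direct connections to the input or the output are not needed. Finally, transversality helps the computation without changing the statistical difficulty.

\begin{proposition}\label{prop:lower}
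Suppose that (C1)--(C4) hold, $\nu_0\in\cN(M/2)$, some unit has $t_j=t$, and $\rho_0(z_0)>0$ at an interior point $z_0$. There are a ball $O$ about $z_0$ and $c>0$ with the following property. For large $n$, every estimator of $g$ has $L_2(O)$ error at least $cn^{-\alpha/(2\alpha+t)}$, with probability at least $c$, at some $\nu\in\cN(M)$ that has the weights of $\nu_0$ and margin at least $\rho_0(z_0)/2$ on $O$.
\end{proposition}

\section{Examples}
\label{sec:ex}

For fixed sparse weights, transversality can be checked directly.

\paragraph{Case 1 (sums of multi-index functions).}
Let $g=\sum_j\phi_j(W_jz)$, where the $W_j$ have full row rank and any two row spaces meet only at zero. Then $c_j=1$ and $B_j=W_j$, so the margin is a positive constant. This includes additive and projection pursuit models.

\paragraph{Case 2 (nested additive models).}
Take a tree of univariate units of any depth. Its leaves read distinct covariates, every other unit reads the sum of at least two children, and the root is the output. This is a special case of the models of \citet{Horowitz2007}. Suppose that all $\phi_j'(A_j(z))$ are nonzero. Then $c_j(z)$ is a product of nonzero derivatives, and the support of $B_j(z)$ is the set of covariates below unit $j$. Different units have different supports, so the network is transversal at $z$. If no derivative ever vanishes, Theorem~\ref{thm:norm} holds with $\pi_\kappa=0$ for small $\kappa$.

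\paragraph{Case 3 (exactly shared inputs).}
The margin is zero if two units have an argument in common, or if the output of one unit is by itself an argument of another. Many sparsely connected compositions are of this kind. Our results cover them only if they have another representation that is transversal, or after the weights are perturbed as in Theorem~\ref{thm:gen}.

\section{Conclusion}
\label{sec:conc}

For generic compositions with $r\ge2t$ and $\alpha>1$, the dimension-free exponent of the deep partial linear Cox model is attainable in polynomial time, outside a set of covariate values of vanishing probability. When $\alpha>1+t/2$, so is root-$n$ inference with variance arbitrarily close to the semiparametric bound or below it. Restarts and validation suffice, provided that the restarts cover the weights and the low-order moments of the components.

The procedure establishes what is computable and is not proposed for routine use. We report no numerical experiments. The degree of its running time grows with $r$, $t$ and $\bar m$, and the logarithmic factor grows with $r$. It fits spline components in local windows, so it says nothing directly about stochastic gradient descent on a ReLU network. We do not prove a rate over the whole cube or for every network in the class. It remains open whether far fewer restarts suffice, and whether generic components can replace generic weights in Case 3.

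\appendix
\section*{Supplementary Material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

Throughout, $n$ is large. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the dimensions, the known constants and, where a margin is assumed, on $\kappa$. The notation $\tilde O$ also hides powers of $\log n$.

\subsection{Preliminaries}

All values of $\eta$ that we use lie in a fixed compact convex set on which $\eta_2-\eta_1\ge c$. On this set $\ell$ is smooth, the eigenvalues of $J$ lie in $[c,C]$, and the Kullback--Leibler divergence between $\eta_0$ and $\eta$ is comparable to $|\eta-\eta_0|^2$. Since $F'$ is log-concave, $\ell$ is concave \citep{Pratt1981}. Writing $\E_0$ for expectation given $(X,Z,U,V)$, we obtain
\begin{gather}
\E_0\nabla\ell(\eta)^T(\eta-\eta_0)\le\E_0\{\ell(\eta)-\ell(\eta_0)\}\le-c|\eta-\eta_0|^2,\label{eq:conc}\\
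\E_0\nabla\ell(\eta)=J(\eta)(\eta_0-\eta)+O(|\eta-\eta_0|^2).\label{eq:score}
\end{gather}

For $v\in\R^d$, $q\in\R$ and a function $p$ with $\int_{\tau_0}^{\tau_1}p=0$,
\begin{equation}\label{eq:sep}
\E\big[\,|(p(U),p(V))^T+(X^Tv+q)\one|^2\,\big|\,Z\big]\asymp|v|^2+\norm p_2^2+q^2 .
\end{equation}
The upper bound follows from the bounds on $X$ and on the densities. By (C1), the left side is at least $c|v|^2$. Removing $X^Tv$ therefore increases it by at most a constant factor. By (C2), what remains is at least $c\int(p+q)^2\ge c(\norm p_2^2+q^2)$.

We use standard facts on uniform splines \citep[Chapters 4, 6 and 12]{Schumaker2007}. A spline is bounded by its largest coefficient, and each first partial derivative is bounded by the largest difference of neighbouring coefficients divided by $w$. There is a local, translation-invariant quasi-interpolant that reproduces polynomials up to the degree of the spline. Applied to $f$, its coefficients are $O(\norm f_\infty)$ and their neighbouring differences are $O(w\norm{\nabla f}_\infty)$, with the norms taken locally. If the H\"older seminorm of $f$ of order $\alpha$ is bounded, the error in derivatives of integer order $k<\alpha$ is $O(w^{\alpha-k})$. Finally, for such $k$, the $H^k$ norm of a spline on a fixed box is at most $Cw^{-k}$ times its $L_2$ norm on a slightly larger box.

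In particular, for every start and every $\theta\in\Theta_\xi$, we have $|\psi_j|\le1$ everywhere and $|\nabla\psi_j|\le C/R$ on $D_j$. Hence $|A_j^\theta(x)|\le CR$ for $|x|\le R$. So the arguments of the components stay in $D_j$, and $c_j^\theta$ and $\eta_\theta$ are bounded.

\subsection{Changes in different components do not cancel}

Let $\gamma$ be the standard Gaussian measure on $\R^r$, with norm $\norm\cdot_\gamma$. Put $\norm f_R^2=\int_{|x|\le R}f^2\,d\gamma$. In the next two lemmas, $B_1,\dots,B_m$ are matrices of norm at most $C$ such that $\sigma(B_j)\ge\kappa$ and $\sigma\binom{B_j}{B_k}\ge\kappa$ for $j\ne k$.

\begin{lemma}\label{lem:lin}
If $f_j\circ B_j\in L_2(\gamma)$ for all $j$, then
\[
\sum_j\norm{f_j\circ B_j}_\gamma\le C\Big\|\sum_jf_j\circ B_j\Big\|_\gamma+C\sum_j|\mu(f_j)|.
\]
\end{lemma}

\begin{proof}
Let $E_j$ be the row space of $B_j$, and let $\Pi_j$ be the orthogonal projection onto $E_j^\perp$. For $e=B_j^Tv\in E_j$ and $k\neq j$,
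\[
|\Pi_ke|=\min_{v'}|B_j^Tv+B_k^Tv'|\ge\kappa|v|\ge c|e|.
\]
The Hermite expansion identifies $L_2(\gamma)$ isometrically with the orthogonal sum, over $p\ge0$, of the symmetric tensors in $(\R^r)^{\otimes p}$. The part of order $p$ of $f_j\circ B_j$ is a polynomial in $B_jx$, and it corresponds to a tensor $\mathsf T_{jp}\in E_j^{\otimes p}$.

Fix $j$ and $p\ge m$. Consider the operator that acts by the $m-1$ projections $\Pi_k$, $k\ne j$, on the first $m-1$ tensor factors, and by the identity on the others. It has norm at most one and annihilates $\mathsf T_{kp}$ for every $k\ne j$. Singular values multiply under tensor products, so on $E_j^{\otimes p}$ it is bounded below by $c^{m-1}$. Thus
\[
|\mathsf T_{jp}|\le C\Big|\sum_k\mathsf T_{kp}\Big|,
\]
with $C$ independent of $p$. Write $f_j=f_j^{\rm lo}+f_j^{\rm hi}$ for the parts of order $p<m$ and $p\ge m$. Squaring and summing over $p\ge m$ gives $\norm{f_j^{\rm hi}\circ B_j}_\gamma\le C\norm{\sum_kf_k\circ B_k}_\gamma$.

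The function $f_j^{\rm lo}$ is a polynomial of degree less than $m$, and $|\mu(\cdot)|$ is a norm on such polynomials. The density of $B_jx$ is at least $c$ on $[-1,1]^{t_j}$. Hence
\[
\norm{f_j^{\rm lo}\circ B_j}_\gamma\le C|\mu(f_j^{\rm lo})|\le C|\mu(f_j)|+C\norm{f_j^{\rm hi}\circ B_j}_\gamma .\qedhere
\]
\end{proof}

If $A_j$ is nearly linear, $f_j\circ A_j$ need not be close to $f_j\circ B_j$, because $f_j$ may oscillate rapidly. The pairwise inner products are close nevertheless, and this is enough.

\begin{lemma}\label{lem:nonlin}
Let $A_j$ be continuously differentiable maps with $A_j(0)=0$ and $DA_j=B_j+O(R^{-4})$ on $\{|x|\le R\}$. Let $\kappa\le|c_j|\le C$ be constants, and let $|f_j|\le2$. Then
\[
\sum_j\big\{\norm{f_j\circ A_j}_R+\norm{f_j\circ B_j}_\gamma\big\}
\le C\Big\|\sum_jc_jf_j\circ A_j\Big\|_R+C\sum_j|\mu(f_j)|+C/n .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $k$. Let $A$ and $B$ be obtained by stacking $A_j,A_k$ and $B_j,B_k$; if $j=k$, take $A=A_j$ and $B=B_j$. Define
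\begin{equation}\label{eq:Phi}
\Phi(x)=x+B^T(BB^T)^{-1}\{A(x)-Bx\},\qquad\text{so that }B\Phi=A .
\end{equation}
On the ball of radius $R$ we have $D\Phi=I+O(R^{-4})$ and $\Phi(x)=x+O(R^{-3})$. So $\Phi$ is injective there, and by the contraction principle its image contains the ball of radius $R/2$. Also $|\Phi(x)|^2=|x|^2+O(R^{-2})$. The image under $\Phi$ of the restriction of $\gamma$ therefore has density $1+O(R^{-2})$ with respect to $\gamma$ on the image set. Since $\gamma(|x|>R/2)\le n^{-2}$, the Cauchy--Schwarz inequality gives
\[
\langle f_j\circ A_j,f_k\circ A_k\rangle_R=\langle f_j\circ B_j,f_k\circ B_k\rangle_\gamma+O(R^{-2}N^2+n^{-2}),
\]
where $N=\sum_j\norm{f_j\circ B_j}_\gamma$. Multiply by $c_jc_k$, sum over $j$ and $k$, and apply Lemma~\ref{lem:lin} to the functions $c_jf_j$. This yields
\[
N^2\le C\Big\|\sum_jc_jf_j\circ A_j\Big\|_R^2+C\sum_j|\mu(f_j)|^2+CR^{-2}N^2+Cn^{-2}.
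\]
The term $CR^{-2}N^2$ is absorbed on the left. The case $j=k$ of the comparison gives $\norm{f_j\circ A_j}_R\le C(N+1/n)$.
\end{proof}

\subsection{Stationary points and the proof of Theorem~\ref{thm:rate}}

Fix an interior cell $Q$. Put $\norm f_\omega^2=\E\,\omega(Z)|f|^2$, $e_\theta=\eta_\theta-\eta_0$ and $\epsilon_n=R^{t+1}\delta_n$. For a function of $x$ alone, (C1) gives $\norm f_\omega\asymp h^{r/2}\norm f_R$.

\begin{proposition}\label{prop:stat}
Suppose that (C1)--(C3) hold and that $g_0=g_\nu$ for some $\nu\in\cN(M')$ with $\rho_\nu(z_Q)\ge\kappa$. There is a nonrandom start $\xi^*$ such that, with probability at least $1-n^{-2}$, every $\hat\theta\in\Theta_{\xi^*}$ satisfying \eqref{eq:stat} has $\norm{e_{\hat\theta}}_\omega\le C\epsilon_n$.
\end{proposition}

\begin{proof}
\emph{Rescaling.} Let $W^0$ be the weights of $\nu$, and write $B_j=B_j(z_Q)$, $c_j=c_j(z_Q)$, $y_j=A_j(z_Q)$ and $\zeta_j^0=\nabla\phi_j(y_j)$. Define
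\[
\varphi_j^0(y)=\{\phi_j(y_j+hy)-\phi_j(y_j)\}/h .
\]
Let $A_j^0(x)$ and $G_j^0(x)$ refer to the network with weights $W^0$ and components $\varphi_j^0$. Then $g_0(z_Q+hx)=g_0(z_Q)+hA^0_{m+1}(x)$ and $A_j^0(0)=0$. On $2D_j$,
\[
|\nabla\varphi_j^0-\zeta_j^0|\le C(hR^2)^{\alpha'}\le CR^{-4},\qquad |\varphi_j^0(y)-\zeta_j^{0T}y|\le CR^{-2}.
\]
By the chain rule, $DA_j^0=B_j+O(R^{-4})$ for $|x|\le R$. So Lemma~\ref{lem:nonlin} applies to the maps $A_j^0$.

\emph{The start.} Let $\psi_j^*$ be the quasi-interpolant of $\varphi_j^0(y)-\zeta_j^{0T}y$, keeping the B-splines whose supports meet $D_j$. Its coefficients are $O(R^{-2})$ and their differences are $O(wR^{-4})$. Let $\xi^*$ be obtained by rounding $g_0(z_Q)$, $W^0$, $\zeta_j^0$ and $\mu(\psi_j^*)$ to the grid. The H\"older seminorm of $\varphi_j^0$ of order $\alpha$ is $O(h^{\alpha-1})$, and $R^2/n\le w^\alpha$. Thus $\varphi_j^*(y)=\zeta_j^Ty+\psi_j^*(y)$ satisfies
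\begin{equation}\label{eq:approx}
\norm{\varphi_j^*-\varphi_j^0}_{C^k(D_j)}\le Cw^{\alpha-k}\qquad\text{for integers }0\le k<\alpha .
\end{equation}
Let $a^*$ be the quasi-interpolant of a H\"older extension of $a_0$, centred to have integral zero. Its coefficient increments are $w_\Lambda\{a_0'+O(w_\Lambda)\}$, and $\norm{a^*-a_0}_\infty\le C\delta_n$. Hence $\theta^*=(\beta_0,a^*,\psi_1^*,\dots,\psi_m^*)$ belongs to $\Theta_{\xi^*}$.

\emph{Linearization.} Take any $\theta\in\Theta_{\xi^*}$ and put
\[
f_j=\psi_j-\psi_j^*,\qquad S(x)=\sum_j|f_j(A_j^0(x))| .
\]
Then $|f_j|\le2$, $|\mu(f_j)|\le C/n$, and $|\nabla f_j|\le C/R$ on $D_j$. For $|x|\le R$, the mean value theorem and \eqref{eq:approx} give
\begin{align*}
G_j^\theta-G_j^0&=\{\varphi_j(A_j^\theta)-\varphi_j(A_j^0)\}+(\varphi_j-\varphi_j^0)(A_j^0)\\
&=\{\zeta_j^0+O(1/R)\}^T(A_j^\theta-A_j^0)+f_j(A_j^0)+O(w^\alpha),\\
A_j^\theta-A_j^0&=W_j^0\,(0,G_1^\theta-G_1^0,\dots,G_{j-1}^\theta-G_{j-1}^0)^T+O(R/n).
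\end{align*}
This linear system is triangular. Without the error terms, the coefficient of $f_j(A_j^0)$ in its output is $c_j$, by the definition of the sensitivity. Solving it gives
\begin{align}
|A_j^\theta-A_j^0|&\le C(S+w^\alpha),\label{eq:l1}\\
A_{m+1}^\theta-A_{m+1}^0&=\sum_jc_jf_j(A_j^0)+O(S/R+w^\alpha).\label{eq:l2}
\end{align}
The derivative of $A_{m+1}^\theta$ at $\theta$ in the direction $\theta-\theta^*$ is $\sum_jc_j^\theta f_j(A_j^\theta)$. We have $c_j^\theta=c_j+O(1/R)$, and $f_j$ is $(C/R)$-Lipschitz on $D_j$. So \eqref{eq:l1} gives
\begin{equation}\label{eq:l3}
\sum_jc_j^\theta f_j(A_j^\theta)=\sum_jc_jf_j(A_j^0)+O(S/R+w^\alpha).
\end{equation}

Combine Lemma~\ref{lem:nonlin} with \eqref{eq:l2}, and absorb the term $C\norm S_R/R$. This gives
\[
\norm S_R+\sum_j\norm{f_j\circ B_j}_\gamma\le C\norm{A_{m+1}^\theta-A_{m+1}^0}_R+Cw^\alpha .
\]
Now $h(A_{m+1}^\theta-A_{m+1}^0)=g_\theta-g_0+O(1/n)$, and $\norm{g_\theta-g_0}_\omega\le C\norm{e_\theta}_\omega$ by \eqref{eq:sep}. Therefore
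\begin{equation}\label{eq:stab}
h^{1+r/2}\Big\{\norm S_R+\sum_j\norm{f_j\circ B_j}_\gamma\Big\}\le C(\norm{e_\theta}_\omega+\delta_n).
\end{equation}
Let $\dot\eta_\theta$ be the derivative of $\eta_\theta$ in the direction $\theta-\theta^*$. By \eqref{eq:l2} and \eqref{eq:l3}, $|\dot\eta_\theta-e_\theta|\le C(hS/R+\delta_n)$. With \eqref{eq:stab} we obtain
\begin{equation}\label{eq:cone}
\norm{\dot\eta_\theta-e_\theta}_\omega\le C\norm{e_\theta}_\omega/R+C\delta_n\qquad\text{for all }\theta\in\Theta_{\xi^*}.
\end{equation}

\emph{Stationarity.} Put $Y_\theta=\omega(Z)\nabla\ell(\eta_\theta)^T\dot\eta_\theta$. By \eqref{eq:conc}, \eqref{eq:score} and \eqref{eq:cone},
\[
\E Y_\theta\le-c\norm{e_\theta}_\omega^2+C\norm{e_\theta}_\omega\norm{\dot\eta_\theta-e_\theta}_\omega
\le-\tfrac c2\norm{e_\theta}_\omega^2+C\delta_n^2 .
\]
The variables $Y_\theta$ are bounded by $C$, have variance at most $C(\norm{e_\theta}_\omega+\delta_n)^2$, and are $n^C$-Lipschitz in $\theta$. The polytope has bounded coordinates and dimension at most $C(R^{2t}w^{-t}+w_\Lambda^{-1})\le CR^{2t}n\delta_n^2$. Apply Bernstein's inequality on a net of mesh $n^{-C}$, recalling that $\Pn_1$ averages $\lfloor n/R\rfloor$ subjects. With probability at least $1-n^{-2}$,
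\[
|\Pn_1Y_\theta-\E Y_\theta|\le C(\epsilon_n\norm{e_\theta}_\omega+\epsilon_n^2)\qquad\text{for all }\theta\in\Theta_{\xi^*}.
\]
Taking $\theta=\theta^*$ in \eqref{eq:stat} gives $\Pn_1Y_{\hat\theta}\ge-1/n$. Hence $\norm{e_{\hat\theta}}_\omega^2\le C(\epsilon_n\norm{e_{\hat\theta}}_\omega+\epsilon_n^2)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Time.} There are $h^{-r}=\tilde O(1)$ cells. A start has a bounded number of entries, so there are at most $n^C$ starts. On each polytope $L$ is bounded and has an $n^C$-Lipschitz gradient, because the splines are twice continuously differentiable. The diameter of the polytope is at most $n^C$. A Frank--Wolfe iteration solves a linear program of polynomial size. If \eqref{eq:stat} fails, a short step towards the solution increases $L$ by at least $n^{-C}$. So polynomially many iterations suffice; see also \citet{LJ2016}.

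\emph{Error.} The margins of the networks in $\cN(M')$ are equicontinuous, since $\alpha>1$. Any cell that meets $\cZ_{n,\kappa}$ is therefore interior and has $\rho_0(z_Q)\ge\kappa/2$. Proposition~\ref{prop:stat} applies to it with $\kappa/2$.

Condition on the first part of the sample. For each start, $\omega(Z)\{\ell(\eta_0)-\ell(\eta_{\hat\theta_\xi})\}$ is bounded, has mean $K_\xi\asymp\norm{e_{\hat\theta_\xi}}_\omega^2$, and has variance at most $CK_\xi$. By Bernstein's inequality, with probability at least $1-n^{-2}$, its average under $\Pn_2$ is within $K_\xi/2+CR^2/n$ of $K_\xi$ for all starts. The selected start $\hat\xi$ thus has $K_{\hat\xi}\le3K_{\xi^*}+CR^2/n\le C\epsilon_n^2$. Since $\omega\ge c$ on $Q$, \eqref{eq:sep} gives
\begin{equation}\label{eq:cell}
\int_Q(\hat g-g_0)^2+h^r\big\{|\hat\beta_Q-\beta_0|^2+\norm{\hat a_Q-a_0}_2^2\big\}\le C\epsilon_n^2 .
\end{equation}
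Take a union bound and sum over the cells. The resulting bound is $Ch^{-r/2}\epsilon_n\le\delta_n(\log n)^\chi$.

The estimator does not depend on $\kappa$, so we may choose $\kappa_n\to0$ slowly enough that $n\ge n_0(\kappa_n)$. If $\rho_0>0$ almost everywhere, then $P(Z\in\cZ_{n,\kappa_n})\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}
\label{sec:pfinf}

To construct $\mathcal T_l$, use grids for $\beta$, $b$ and $W$, and centred piecewise linear functions with slopes on a grid for $a$. The arguments of all components of networks in $\cN(M)$ lie in a fixed box. Multiply a component by a smooth cutoff equal to one on a larger box, and extend it periodically. Its Fej\'er means have H\"older norm at most $CM$ and converge in $C^1$ at a rate that is uniform over the class. It therefore suffices to list the trigonometric polynomials of a large enough degree, with coefficients on a fine enough finite grid, whose numerically evaluated H\"older norm is below a fixed constant. This determines $M'$.

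\begin{lemma}\label{lem:screen}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] $P(Z\notin\hat\cZ)\le\pi_\kappa+o(1)$, where $Z$ is a new observation.
\item[(ii)] For every retained cell, $g_0=g_\nu$ for some $\nu\in\cN(M')$ with $\rho_\nu(z_Q)\ge\kappa/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The list has at most $n$ members, so Hoeffding's inequality gives $\max|\Pn_1\ell-\E\ell|=o_P(1/l)$. The member that approximates the truth has Kullback--Leibler divergence $O(l^{-2})$ and is therefore accepted. Its margin is within $1/l$ of $\rho_0$. Hence every cell meeting $\cZ_{n,2\kappa}$ is retained, which proves (i).

Every accepted member has divergence $O(1/l)$, so $\norm{g_\nu-g_0}_2^2\le C/l$ by \eqref{eq:sep}. Consider any sequence $\nu_k\in\cN(M')$ with $g_{\nu_k}\to g_0$ in $L_2$. By the Arzel\`a--Ascoli theorem, along a subsequence the architecture is constant, the intercepts and weights converge, and the components converge locally in $C^1$. The limit lies in $\cN(M')$ and represents $g_0$, and the margins converge uniformly. It follows that there is $\varepsilon=\varepsilon(g_0,\kappa)>0$ such that, whenever $\norm{g_\nu-g_0}_2\le\varepsilon$, the margin of $\nu$ is uniformly within $\kappa/2$ of that of an exact representation in $\cN(M')$. This proves (ii).
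\end{proof}

\begin{lemma}\label{lem:info}
If $P(Z\in\cZ)\ge1/4$, the minimum in \eqref{eq:info} is attained at some $H^*$ with $|H^*|\le C$. Moreover, $I(\cZ)\succeq cI_d$ and $0\preceq I_\beta-I(\cZ)\preceq CP(Z\notin\cZ)I_d$. The constants do not depend on $\cZ$ or $\kappa$.
\end{lemma}

\begin{proof}
We may require $\int p=0$ and set $q=0$ outside $\cZ$. By \eqref{eq:sep}, the space onto which we project is closed, the minimizer has $\norm{p^*}_2\le C$, and $I(\cZ)\succeq cI_d$. Write $J=J(\eta_0)$. The normal equation for $q$ is $\E(\one^TJH^*\mid Z)=0$ on $\cZ$. It gives $|q^*|\le C(1+\norm{p^*}_1)\le C$. With $f_U$ and $f_V$ the densities of the visits, the normal equation for $p$ is
\[
f_U(u)\,\E\{1_\cZ(JH^*)_1\mid U=u\}+f_V(u)\,\E\{1_\cZ(JH^*)_2\mid V=u\}=0,
\]
where the subscripts denote rows. By (C2), the coefficient of $-p^*(u)$ is at least $c$. The other terms are at most $C(1+\norm{q^*}_\infty+\norm{p^*}_1)$, because the joint density is bounded. So $p^*$ is bounded. The inequality $I(\cZ)\preceq I_\beta$ is immediate. Inserting $H^*$ into the criterion for $I_\beta$ gives the last bound.
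\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
The cells that admit a representation as in Lemma~\ref{lem:screen}(ii) form a nonrandom collection. Fix one representation for each. Condition on the first two parts of the sample. We may assume that the conclusions of Lemma~\ref{lem:screen} hold, and that Proposition~\ref{prop:stat} and \eqref{eq:cell} hold for all these cells. By Markov's inequality,
\begin{equation}\label{eq:pilot}
\Pn_3\,1_{\hat\cZ}|\tilde\eta-\eta_0|^2=\tilde O_P(\delta_n^2).
\end{equation}
Since $\alpha>1+t/2\ge s$ and $\alpha_\Lambda\ge2$, there is $c>0$ such that
\begin{equation}\label{eq:exp}
\delta_n/w^s+\delta_n/w_\Lambda\le n^{-c},\qquad \delta_n^2/w+\delta_n^{1+\alpha'}\le n^{-1/2-c}.
\end{equation}
To check this, note that $\delta_n\le C(w^\alpha\vee n^{-2/5})\le n^{-1/4-c}$, $w^{-s}\le Cn^{3/8}$, $w^{-1}\le Cn^{1/4}$ and $w_\Lambda^{-1}\le Cn^{1/5}$. Also $(2\alpha-1)/(2\alpha+t)>1/2$. If $\alpha'<1$, then $t=1$, $\alpha'>1/2$ and $\delta_n\le n^{-3/8}$.

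\emph{Feasibility and variance.} Let $H^*$ be given by Lemma~\ref{lem:info} for $\hat\cZ$, and put $\Gamma^*=1_{\hat\cZ}J(\eta_0)H^*I(\hat\cZ)^{-1}\lambda$. These weights are bounded. The normal equations give
\[
\E(\Gamma^{*+}\mid Z)=0,\qquad\E\{\Gamma_1^*f(U)+\Gamma_2^*f(V)\}=0,\qquad\E\Gamma^{*+}X=\lambda .
\]
At $\Gamma^*$, each of \eqref{b1}--\eqref{b3} therefore bounds the norm of an average of independent, bounded, centred variables in a Hilbert space. That norm has expectation $O(n^{-1/2})$. By the bounded differences inequality, it exceeds $\varsigma/2$ with probability at most $e^{-cR^2}$. Hoeffding's inequality, given the $Z$'s, handles \eqref{b4} in the same way. There are at most $n^C$ constraints. So, with probability tending to one, $\Gamma^*$ satisfies all of them with $\varsigma/2$ in place of $\varsigma$.

On this event the feasible set contains a ball of radius $1/n$ in the space of free weights. The ellipsoid method, stopped after polynomially many steps, then finds the required approximate minimizer \citep{GLS1988}. By \eqref{eq:pilot} and Lemmas~\ref{lem:screen} and~\ref{lem:info},
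\[
\hat\sigma^2\le\Pn_3\Gamma^{*T}J(\tilde\eta)^{-1}\Gamma^*+1/n=\lambda^TI(\hat\cZ)^{-1}\lambda+o_P(1)\le\lambda^TI_\beta^{-1}\lambda+C\pi_\kappa+o_P(1).
\]
Also $\hat\sigma^2\ge c\Pn_3|\Gamma|^2\ge c$, by \eqref{b1} and the Cauchy--Schwarz inequality.

\emph{Bias.} The weights do not depend on the indicators $\Delta$ in the third part. Condition also on the covariates and visits in that part. By \eqref{eq:score} and \eqref{eq:pilot}, the conditional mean of $\hat\beta_\lambda-\lambda^T\beta_0$ is
\begin{multline}\label{eq:bias}
(\Pn_3\Gamma^+X-\lambda)^T(\beta_0-\tilde\beta)+\Pn_3\{\Gamma_1(a_0-\tilde a)(U)+\Gamma_2(a_0-\tilde a)(V)\}\\
+\sum_Q\Pn_3\Gamma^+1_Q(g_0-\hat g)+\tilde O_P(\delta_n^2),
\end{multline}
where the sum is over the retained cells. The first term is $\tilde O(\varsigma\delta_n)$. By \eqref{eq:cell} and the spline inequalities, $\norm{a_0-\tilde a}_{H^1}=\tilde O(\delta_n/w_\Lambda)$. So \eqref{b2} makes the second term $\tilde O(\varsigma\delta_n/w_\Lambda)$.

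Fix a retained cell, let $\theta=\hat\theta_{\xi^*}$, and use the notation of Proposition~\ref{prop:stat}. Write $g_0-\hat g=(g_0-g_\theta)+(g_\theta-\hat g)$. Both $g_\theta$ and $\hat g$ are within $\tilde O(\delta_n)$ of $g_0$ in $L_2(Q)$. By \eqref{b4}, the second difference contributes $\tilde O_P(\varsigma\delta_n)$.

For the first difference, put $u_j=\varphi_j^0-\varphi_j$ and $v_j=A_j^0-A_j^\theta$. The density of $B_jx$ under $\gamma$ is bounded below on any fixed box $\mathcal K$. Hence \eqref{eq:stab}, \eqref{eq:approx} and the spline inequalities give
\begin{equation}\label{eq:sob}
\norm{u_j}_{H^k(\mathcal K)}=\tilde O(\delta_n/w^k),\qquad 0\le k\le s .
\end{equation}
On the rescaled cell $Q_0=[-1/2,1/2]^r$, \eqref{eq:l1} and \eqref{eq:stab} give $\norm{v_j}_{L_2(Q_0)}=\tilde O(\delta_n)$. Expanding $\varphi_j^0$ about $A_j^\theta$ yields
\[
G_j^0-G_j^\theta=u_j(A_j^\theta)+\nabla\varphi_j(A_j^\theta)^Tv_j+O\big(|\nabla u_j(A_j^\theta)|\,|v_j|+|v_j|^{1+\alpha'}\big).
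\]
Solving the triangular system as before, now with the coefficients of the fitted network, we find on $Q$ that
\begin{equation}\label{eq:second}
g_0-g_\theta=h\sum_jc_j^\theta u_j(A_j^\theta)+O\Big(\sum_j\big\{|\nabla u_j(A_j^\theta)|\,|v_j|+|v_j|^{1+\alpha'}\big\}+1/n\Big).
\end{equation}
The set $A_j^\theta(Q_0)$ lies in a fixed box. Multiply $u_j$ by a fixed smooth cutoff equal to one on that box. Then \eqref{b3} and \eqref{eq:sob} show that the main term of \eqref{eq:second} contributes $\tilde O(\varsigma\delta_n/w^s)$.

Since $DA_j^\theta=B_j+O(1/R)$, the map \eqref{eq:Phi} with $A=A_j^\theta$ and $B=B_j$ is bi-Lipschitz on $Q_0$ and has bounded image. So $A_j^\theta$ carries Lebesgue measure on $Q_0$ to a measure with bounded density, and \eqref{eq:sob} gives $\norm{\nabla u_j(A_j^\theta)}_{L_2(Q_0)}=\tilde O(\delta_n/w)$. The remainder in \eqref{eq:second} therefore has $L_1$ norm $\tilde O(\delta_n^2/w+\delta_n^{1+\alpha'})$. It is determined by the first part of the sample, and $|\Gamma|\le R$. By Markov's inequality its contribution has the same order in probability.

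There are $\tilde O(1)$ cells. By \eqref{eq:exp}, the whole of \eqref{eq:bias} is $o_P(n^{-1/2})$.

\emph{Normality.} Under the same conditioning, $\hat\beta_\lambda$ minus its mean is an average of $n_3=n(1+o(1))$ independent centred terms bounded by $CR$. Its variance, multiplied by $n_3$, is
\[
\hat\sigma^2+O\big(R^2\,\Pn_31_{\hat\cZ}|\tilde\eta-\eta_0|\big)=\hat\sigma^2+o_P(1).
\]
Since $\hat\sigma^2\ge c$, the Berry--Esseen inequality gives the normal limit. Every bound above is uniform in $(\beta_0,a_0)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gen} and Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The margin is jointly continuous in $z$ and the parameters. By Fubini's theorem, it suffices to show that for each fixed $z$ it is positive for almost all parameters.

(a) The matrix $B_j(z)$ is the block formed by the first $r$ columns of $W_j$, plus a term that does not involve this block. The matrices $B_k(z)$ with $k<j$ do not involve it either. Since $t_j+t_k\le r$, induction on $j$ shows that all the rank conditions hold for almost all $W_1,\dots,W_m$. Given these weights, $c_j(z)$ is a linear form in $W_{m+1}$ in which the entry multiplying $G_j$ has coefficient one. So it is nonzero for almost every $W_{m+1}$.

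(b) For fixed weights, the map from the biases to the values $y_j=A_j(z)+b_j$ is a triangular shear and preserves Lebesgue measure. We may therefore use $(W,y)$ as parameters. For almost every $y$, all $\zeta_j=\nabla\phi_j(y_j)$ are nonzero; fix such a $y$. Let $W_j$ now denote the permitted block of weights. The Jacobian $P_i$ of layer $i$ with respect to its input has rows $\zeta_j^TW_j$, and so it ranges over all matrices of its size. For a unit $j$ in layer $i$, we have $B_j=W_jP_{i-1}\cdots P_1$. Each $c_j$, and the Gram determinant in each rank condition, is a polynomial in $W$. It remains to show that none of these polynomials is identically zero.

The sensitivity $c_j$ is an entry of the product of the output row and the Jacobians of the later layers, all of which are arbitrary. For the rank conditions, let $j$ lie in layer $i$, and choose $P=P_{i-1}\cdots P_1$ of rank at least $2t$; for $i=1$ it is the identity. If $k$ lies in the same layer, $W_j$ and $W_k$ can be chosen so that $W_jP$ and $W_kP$ together have full row rank. If $k$ lies in a later layer, take $t_k$ units of layer $i$ other than $j$. Choose $W_j$ and their rows of $P_i$ so that, after multiplication by $P$, these $t_j+t_k$ rows are independent. Choose the intermediate Jacobians and $W_k$ to select those $t_k$ coordinates. Then $B_j$ and $B_k$ together have full row rank. The condition on a single $B_j$ is met in the same way.
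\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here the constants may depend on $\nu_0$ and $z_0$. Choose $O$ so that $\rho_0\ge3\rho_0(z_0)/4$ on it. Since $A_j$ is a submersion at $z_0$, the image under $A_j$ of Lebesgue measure on $O$ dominates a multiple of Lebesgue measure on a small cube. Place $K\asymp w^{-t}$ disjoint smooth bumps of width $w$ and height $c_0w^\alpha$ in this cube. For $\epsilon\in\{0,1\}^K$, let $f_\epsilon$ be the sum of the bumps selected by $\epsilon$, and let $g_\epsilon$ be the network with $\phi_j+f_\epsilon$ in place of $\phi_j$.

For small $c_0$ these networks lie in $\cN(M)$. Their margins converge uniformly to $\rho_0$, because $f_\epsilon\to0$ in $C^1$. The map $A_j$ is unchanged. By the mean value theorem, $g_\epsilon-g_{\epsilon'}=\{c_j+o(1)\}(f_\epsilon-f_{\epsilon'})(A_j)$ uniformly. If $\epsilon$ and $\epsilon'$ differ in at least $K/8$ places, the $L_2(O)$ distance is therefore at least $cc_0w^\alpha$. The Kullback--Leibler divergence between any two sample distributions is at most $Cc_0^2nw^{2\alpha}\le Cc_0^2K$. For small $c_0$, the Varshamov--Gilbert bound and Fano's inequality \citep[Chapter 2]{Tsybakov2009} give the result.
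\end{proof}

\begin{thebibliography}{99}

\bibitem[Bauer and Kohler(2019)]{Bauer2019}
Bauer, B. and M. Kohler (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.} 47, 2261--2285.

\bibitem[Bhaskara et~al.(2014)]{Bhaskara2014}
Bhaskara, A., M. Charikar, and A. Vijayaraghavan (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{Conference on Learning Theory}.

\bibitem[Daniely and Vardi(2021)]{Daniely2021}
Daniely, A. and G. Vardi (2021). From local pseudorandom generators to hardness of learning. In \emph{Conference on Learning Theory}. arXiv:2101.08303.

\bibitem[Diaconis and Shahshahani(1984)]{Diaconis1984}
Diaconis, P. and M. Shahshahani (1984). On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.} 5, 175--191.

\bibitem[Fiedler et~al.(2023)]{Fiedler2023}
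Fiedler, C., M. Fornasier, T. Klock, and M. Rauchensteiner (2023). Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. \emph{Appl. Comput. Harmon. Anal.} 62, 123--172.

\bibitem[Gr\"otschel et~al.(1988)]{GLS1988}
Gr\"otschel, M., L. Lov\'asz, and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Gu(2026)]{Gu2026}
Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

\bibitem[Hanke et~al.(1995)]{Hanke1995}
Hanke, M., A. Neubauer, and O. Scherzer (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72, 21--37.

\bibitem[Hirshberg and Wager(2021)]{Hirshberg2021}
Hirshberg, D.~A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

\bibitem[Horowitz and Mammen(2007)]{Horowitz2007}
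Horowitz, J.~L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.} 35, 2589--2619.

\bibitem[Hristache et~al.(2001)]{Hristache2001}
Hristache, M., A. Juditsky, J. Polzehl, and V. Spokoiny (2001). Structure adaptive approach for dimension reduction. \emph{Ann. Statist.} 29, 1537--1566.

\bibitem[Huang(1996)]{Huang1996}
Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.

\bibitem[Lacoste-Julien(2016)]{LJ2016}
Lacoste-Julien, S. (2016). Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345.

\bibitem[Loh and Wainwright(2015)]{Loh2015}
Loh, P.-L. and M.~J. Wainwright (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.

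\bibitem[Lu and McMahan(2018)]{Lu2018}
Lu, M. and C.~S. McMahan (2018). A partially linear proportional hazards model for current status data. \emph{Biometrics} 74, 1240--1249.

\bibitem[Pratt(1981)]{Pratt1981}
Pratt, J.~W. (1981). Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.} 76, 103--106.

\bibitem[Schmidt-Hieber(2020)]{SH2020}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

\bibitem[Schumaker(2007)]{Schumaker2007}
Schumaker, L.~L. (2007). \emph{Spline Functions: Basic Theory} (3rd ed.). Cambridge University Press.

\bibitem[Spielman and Teng(2004)]{Spielman2004}
Spielman, D.~A. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463.

\bibitem[Tabanelli et~al.(2026)]{Tabanelli2026}
Tabanelli, H., Y. Dandi, L. Pesce, and F. Krzakala (2026). Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

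\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wu and Maggioni(2024)]{Wu2024}
Wu, Y. and M. Maggioni (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.

\bibitem[Wu and Maggioni(2026)]{Wu2026}
Wu, Y. and M. Maggioni (2026). The manifold-index model: Provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

\bibitem[Yan et~al.(2025)]{Yan2025}
Yan, S., Z. Chen, and F. Yao (2025). Semiparametric M-estimation with overparameterized neural networks. arXiv:2504.19089.

\bibitem[Zhong et~al.(2022)]{Zhong2022}
Zhong, Q., J. Mueller, and J.-L. Wang (2022). Deep learning for the partially linear Cox model. \emph{Ann. Statist.} 50, 1348--1375.

\bibitem[Zhou et~al.(2023)]{Zhou2023}
Zhou, J., Y. Zhang, and Z. Yu (2023). Partial linear Cox model with deep ReLU networks for interval-censored failure time data. arXiv preprint.

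\end{thebibliography}
\end{document}
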